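# Trapdoors in Joint Scoring Rules: One-Way Functions Decide Whether Competition Avoids Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose predictions guide a decision can have a reason to steer that decision. Hudson (2024) removed this incentive through zero-sum competition between agents who know the ground truth. We ask whether the guarantee extends to two computationally bounded agents advising on a sequence of $N$ decisions, and show that it does if and only if one-way functions do not exist. Given a one-way function, an agent can cause a pattern of bad decisions whose consequences only it can compute, even though its rival starts with the same information and sees every lie. This defeats every symmetric zero-sum mechanism with bounded scores in which knowing the truth is worth at least $N^{-1+\delta}$ per decision. In some environment, every equilibrium then misleads the principal with probability tending to one. The exponent is optimal: letting agents abstain for a fee of order $1/N$ restores honesty, whether or not one-way functions exist.

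## 1 Introduction

One proposal for using a powerful AI system safely is to ask it only for predictions and leave the decisions to people (Armstrong, Sandberg, and Bostrom 2012). A prediction that is acted on changes the world it describes, so a system rewarded for accuracy may also be rewarded for influence (Perdomo et al. 2020; Oesterheld et al. 2023). Conditioning on the action does not solve this. A lone predictor can misdescribe the best action so that a more predictable one is taken (Othman and Sandholm 2010).

Hudson (2024) proposed scoring each predictor relative to its rivals. A more predictable world then helps all of them equally, and nobody gains by bringing it about. The proof assumes that all agents know the true outcome distributions. That paper names differences in information as the main theoretical gap, and suggests that they matter less when both agents come from the same model.

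However, an agent in a competition gains from any change that its rival finds harder to predict than it does. A predictor that advises on many decisions has many chances to make such a change. Equal information at the start is therefore only useful if agents cannot *create* an advantage through the decisions they influence.

With unlimited computation they cannot, since whatever one agent does in public, the other can work out its consequences. Real predictors are bounded. For them, the author of a public event may know things about it that no observer can compute, as the author of a ciphertext knows its plaintext.

### 1.1 Our Contribution

We determine when competition keeps bounded, far-sighted predictors honest. Our setting is favorable to competition. Until some decision goes wrong, the true conditional distributions are announced to both agents. All reports become public, and agents affect the world only through the principal's actions.

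Our primary result is an impossibility theorem. If one-way functions exist, every symmetric two-agent zero-sum mechanism that pays appreciably for knowledge also pays for manipulation. The mechanism may use arbitrary messages, randomize its decisions, and know the principal's utility function. For Hudson's mechanism we also construct an explicit equilibrium in which both agents describe a certain failure as a certain success.

Two further theorems show that the impossibility is tight. Its assumption is necessary, because Hudson's mechanism works over any number of periods if one-way functions do not exist. Its threshold has the right exponent, because a mechanism that pays $\Theta(1/N)$ per decision for knowledge works unconditionally.

### 1.2 Related Work

The closest work is Hudson (2024), whose one-shot guarantee our results leave intact. Earlier responses to Othman and Sandholm (2010) randomize over all actions (Chen et al. 2011) or pay the expert a share of the principal's utility (Oesterheld and Conitzer 2020). Hudson, Sosis, and Petrov (2026) extend joint scoring to the choice of outcome space, again with shared beliefs. Krueger, Maharaj, and Leike (2020) study a single learner's incentive to shift its future tasks.

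Babichenko (2026) shows that a scoring test which identifies the better informed of two agents cannot guarantee more than half of the optimal welfare with two actions. That is also a conflict between rewarding knowledge and deciding well. There the difference in information is given, whereas our agents create it.

Arora et al. (2010) show that the designer of a financial product can gain an informational advantage from computational hardness. Obfuscated arguments raise a similar concern for debate (Barnes and Christiano 2020). We use the computational equilibria of Dodis, Halevi, and Rabin (2000), which need not exist in general (Halpern, Pass, and Reichman 2015). Budinich and Fortnow (2011) and Hubáček, Naor, and Ullman (2015) tie one-way functions to equilibria with little randomness in repeated zero-sum games. In our games randomness is free, and the issue is influence over later stages.

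Imitating an opponent by resampling its private state is an idea from Impagliazzo and Luby (1989) and Naor and Rothblum (2006). Our environments use the commitments of Naor (1991) and the codes of Kautz and Singleton (1964).

## 2 Background and Definitions

Fix finite sets $\mathcal A$ of at least two actions and $\mathcal O$ of outcomes. The principal has a rational-valued utility $u:\mathcal O\to[0,1]$ that attains both $0$ and $1$, extended linearly to distributions. A *problem* is an element $q\in\Delta(\mathcal O)^{\mathcal A}$. Fix a rational $g\in(0,1]$. A problem is *separated* if it has an action $a^*$ with $u(q_{a^*})\ge u(q_a)+g$ for all $a\ne a^*$. Taking any other action is a *mistake*.

All remaining objects are indexed by the horizon $N$. Probabilities in problems are multiples of $2^{-N}$. *Efficient* means computable by possibly randomized circuits of size polynomial in $N$. *Negligible* means eventually smaller than $N^{-c}$ for every $c$.

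**Contests.** A *contest* has a set $M$ of messages of polynomial length and three efficient components:

- a decision rule $D(m,m')\in\mathcal A$, possibly randomized, with the same distribution as $D(m',m)$;
- a score $S(m,m',a,o)=-S(m',m,a,o)\in[-1,1]$, paid to the sender of $m$;
- an honest message $h(q)$, possibly randomized, such that two honest messages always lead to $a^*$ on a separated problem.

Write $S(m,m';q)$ for the expected score on problem $q$. The contest's *price of ignorance* is

$$\gamma=\min_{\nu\in\Delta(M)}\ \max_{m,q}\ \mathbb E_{m'\sim\nu}\,S(m,m';q).$$

This is the smallest loss per problem that an agent who knows nothing can guarantee. It measures what the contest pays for knowledge. If learning the truth costs more than $\gamma$ per problem, an agent facing $\nu$ has no reason to learn it.

The *Brier contest* is Hudson's mechanism with the quadratic score. Messages are reports $p\in\Delta(\mathcal O)^{\mathcal A}$ with precision $2^{-2N}$, and $h(q)=q$. The decision rule is *optimistic-max*: it maximizes $\max(u(p_a),u(p'_a))$ over $a$, breaking ties by a fixed order on actions. With $d(x,y)=\frac12\|x-y\|_2^2$ and $e_o$ the point mass on $o$, the score is $d(p'_a,e_o)-d(p_a,e_o)$. Hence

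$$S(p,p';q)=d(p'_a,q_a)-d(p_a,q_a),\qquad a=D(p,p').$$

This contest has $\gamma\ge 1/(2|\mathcal O|)$, as shown in Appendix A.5.

**Environments.** An *environment* has a private random tape and observes past actions and outcomes. In each period it either stops or produces a nonempty batch of problems, with at most $N$ problems in total. It also produces a public signal of polynomial length that includes the batch size.

The agents simultaneously send one message for each problem in the batch. The contest is run independently on each problem, and then all messages, actions, and outcomes become public.

A period is *clean* if no mistake occurred before it. An environment is *transparent* if, in clean periods, it is efficient, all its problems are separated, and its signal announces them. So the agents know the ground truth for as long as the principal has not been misled.

**Equilibrium.** A strategy chooses messages from a private random tape and the public history as seen from its own side. Let $U(\sigma,\tau)=-U(\tau,\sigma)$ be the expected total score of $\sigma$ against $\tau$. A strategy is *honest* if it sends $h(q)$, with fresh randomness, on every problem of every clean period.

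A pair of efficient strategies is an *$\varepsilon$-equilibrium* if each efficient deviation gains at most $\varepsilon$ for all large $N$. It is an *equilibrium* if it is an $N^{-c}$-equilibrium for every $c$.

A contest is *computationally proper* if two conditions hold in every transparent environment. They correspond to the two parts of Hudson's quasi-strict properness.

**Condition 1 (honesty can be defended).** For every efficient $\sigma$ and every $c$, some efficient honest $\tau$ has $U(\tau,\sigma)\ge -N^{-c}$ for all large $N$.

**Condition 2 (equilibria serve the principal).** In every equilibrium, the probability that any mistake occurs tends to $0$.

In Condition 1 the defender may know the attacker's code and have a larger polynomial budget.

**Standard results.** By a *one-way function* we mean an efficient function that efficient circuits invert with only negligible probability, along some infinite set of input lengths. We use three known facts.

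- **Fact A** (Impagliazzo and Luby 1989). If one-way functions do not exist, then for every efficient function $f$ and every $c$ there is an efficient $I$ with the following property. For uniform $\omega$ and all large $N$, the pairs $(\omega,f(\omega))$ and $(I(f(\omega)),f(\omega))$ are within total variation distance $N^{-c}$.
- **Fact B** (Håstad et al. 1999). If one-way functions exist, then for every $\alpha\in(0,1]$ there is an efficient generator from $\lceil N^\alpha\rceil$ bits to $N^2$ bits that is pseudorandom along an infinite set of $N$.
- **Fact C** (Althöfer 1994; Lipton and Young 1994). Consider a zero-sum game with payoffs in $[-1,1]$ and $2^{\mathrm{poly}(N)}$ pure strategies. Each player can come within $\eta$ of the value by playing uniformly from a list of length $\mathrm{poly}(N)/\eta^2$, which can be taken to be a power of two.

When we assume one-way functions, asymptotic claims refer to the set of horizons in Fact B, and our environments stop immediately at other horizons. Under the usual assumption of security at all lengths, that set contains every $N$.

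## 3 Theoretical Results

For intuition, suppose two copies of a model advise on a large batch of decisions. One copy lies about a few of them, chosen so that the resulting mistakes spell out a ciphertext. It pays a bounded penalty for each lie. Suppose the world then evolves in a way that depends on the plaintext. The liar can predict what follows, and its rival cannot. A short ciphertext can govern a long run of later outcomes, so the lies pay for themselves.

Our results show that this attack applies to all contests that pay enough for knowledge, and that without cryptography nothing goes wrong.

**Theorem 1.**

1. *If one-way functions exist, no contest with $\gamma\ge N^{\delta-1}$ for a fixed $\delta>0$ is computationally proper.*
2. *If one-way functions do not exist, the Brier contest is computationally proper.*
3. *Unconditionally, some contest with $\gamma=\Theta(1/N)$ is computationally proper.*

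*In particular, the Brier contest is computationally proper if and only if one-way functions do not exist.*

The three parts follow from Theorems 4, 8, and 9. We begin with two lemmas. Proofs omitted from this section are in the technical appendix.

**Lemma 2.** *Fix an $\varepsilon$-equilibrium and an event $E$ that is publicly recognizable at the start of some period. Give each agent an efficient deviation that departs from its strategy only once $E$ occurs. Then the expected scores of these two unilateral deviations, counted on $E$ from that period onward, sum to at most $2\varepsilon$ for large $N$.*

*Proof.* The corresponding scores of the original strategies sum to zero, and each deviation gains at most $\varepsilon$. ∎

**Lemma 3.** *Suppose one-way functions exist, and let $k=\lceil N^\alpha\rceil$ for a fixed $\alpha\in(0,1]$. One can efficiently sample keys $(pk,sk)$, and from $pk$ efficiently sample a ciphertext $w\in\{0,1\}^k$ with a secret $\theta\in\{0,1\}^{N^2}$, so that:*

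1. *some function $\mathrm{Dec}$ satisfies $\mathrm{Dec}(sk,w)=\theta$ except with negligible probability;*
2. *replacing $\theta$ by an independent uniform string negligibly changes the expectation of any efficient, polynomially bounded function of $(pk,w,\theta)$.*

*We may take $sk=pk$. If public-key encryption exists, we may instead keep $sk$ private and make $\mathrm{Dec}$ efficient.*

Ciphertexts will be written as patterns of mistakes. Let $Q$ be the power of two with $4k<Q\le 8k$, and index a batch of $Q^2$ problems by the points of $\mathbb F_Q^2$. For $w\in\{0,1\}^k$ and $y\in\mathbb F_Q$, define the *codeword*

$$C(w,y)=\Big\{\Big(\zeta,\ y+\sum_{l=1}^k w_l\zeta^l\Big):\zeta\in\mathbb F_Q\Big\}.$$

Each codeword has $Q$ points. Distinct codewords share at most $k$ points, and any $k+1$ points of a codeword determine it by interpolation. For any $w$ and uniform $y$, each point lies in $C(w,y)$ with probability $1/Q$.

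**Theorem 4.** *Suppose one-way functions exist, and a contest has $\gamma\ge N^{\delta-1}$ for a fixed $\delta\in(0,1]$. There is a transparent environment in which:*

1. *a single efficient strategy earns at least $N^{\delta/2}$ against every efficient honest strategy, for large $N$;*
2. *in every $N^{\delta/4}$-equilibrium, a mistake occurs with probability $1-o(1)$, and the principal's expected total utility is $o(N)$, whereas honest play gives $N$.*

*Every problem in this environment is a function of the public history. Under public-key encryption, the environment can instead be made efficient in all periods.*

This is the central result, so we prove it here. The main difficulty is that an arbitrary contest and an arbitrary rival might block the attacker from writing anything. We get around this by having the attacker run its own strategy on a false announcement.

*Proof.* **The environment.** By the minimax theorem and Fact C, there are three lists of polynomial length, each sampled uniformly, with these guarantees:

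- The *informed list* consists of pairs $(q,m)$, and the mean of $S(m,m';q)$ is at least $0.9\gamma$ for every $m'$.
- The *ignorant list* consists of messages, and loses at most $1.1\gamma$ in expectation on every problem against every message.
- The *neutral list* consists of messages, and loses at most $1/N$ in expectation on the problem $q^0$ defined next. It exists because $S(\cdot,\cdot;q^0)$ is antisymmetric and so has value zero.

Name two of the actions $0$ and $1$. For $b\in\{0,1\}$, let $q^b$ be a problem in which action $b$ surely gives utility $1$ and all other actions surely give utility $0$. Set

$$k=\lceil N^{\delta/8}\rceil,\qquad R=\lceil\log_2\log_2 N\rceil,\qquad L_r=10^{R-r}\lceil N^{1-\delta/2}\rceil\quad(1\le r\le R).$$

Then $Q^2=O(N^{\delta/4})$, $\gamma L_r\ge N^{\delta/2}$, and $RQ^2+L_1=o(N)$.

The environment publishes $pk$ and runs up to $R$ *opening periods*. In each it announces a fresh uniform $z\in\{0,1\}^{\mathbb F_Q^2}$, and the problem at point $x$ is $q^{z_x}$.

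Suppose the first mistakes occur in opening period $r$. If there are more than $k$ of them and they all lie in a codeword $C(w,y)$, the environment runs a *payday* and then stops. The payday has $L_r$ unannounced problems, selected from the informed list by successive blocks of the bits of $\mathrm{Dec}(sk,w)$. After any other nonempty set of mistakes, the environment stops at once.

If no opening period has a mistake, a final period offers $N-RQ^2$ announced copies of $q^0$. This environment is transparent, and honest play gives utility $N$. The last two sentences of the theorem follow from the two choices of keys in Lemma 3.

**The deviation.** Fix efficient strategies $(\sigma_1,\sigma_2)$. Let $\pi_r$ be the probability of no mistake in the first $r$ periods, with $\pi_0=1$. Fix $r\le R$ and let $E$ be the event that opening period $r$ is reached. Write $\pi=\pi_{r-1}$ and $\rho=\pi_{r-1}-\pi_r$.

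On $E$, let $m_i(z)$ be the vector of messages that $\sigma_i$ would send in period $r$ on announcement $z$, given its tape and the past. Let $\bar z$ be the complement of $z$.

Agent $i$ deviates in period $r$ as follows. It samples $(w,\theta)$ and a uniform $y$, and sets $C=C(w,y)$. It sends $m_i(\bar z)$ on $C$ and $m_i(z)$ elsewhere. Let $W_i$ be the resulting set of mistakes, and let $G_i$ be the event that $E$ holds, $W_i\subseteq C$, and $|W_i|>k$.

On $G_i$ a payday for $w$ follows, and the agent sends the informed messages indexed by $\theta$. Otherwise it uses the ignorant list in any payday, the neutral list in the final period, and arbitrary messages in later opening periods.

**The agents cannot both be blocked.** On $E$, draw three sets of mistakes for the true announcement $z$:

- $W$, from the messages $(m_1(z),m_2(z))$;
- $X_1$, from the messages $(m_1(\bar z),m_2(z))$;
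- $X_2$, from the messages $(m_1(z),m_2(\bar z))$.

Then $\Pr(E,\,W\ne\emptyset)=\rho$. Since problems are decided independently, we may take $W_i=(X_i\cap C)\cup(W\setminus C)$.

Given the tapes and the past, $z$ and $\bar z$ have the same distribution. Exchanging them shows that the expected size of $X_2$ equals the expected number of points where $(m_1(\bar z),m_2(z))$ leads to an action other than $\bar z_x$. The set $X_1$ consists of the points where these same messages lead to an action other than $z_x$. Every action differs from $z_x$ or from $\bar z_x$, so

$$\mathbb E\big[\mathbf 1_E(|X_1|+|X_2|)\big]\ge Q^2\pi .$$

Since $y$ is independent of these sets, $\sum_i\mathbb E[\mathbf 1_E|X_i\cap C|]\ge Q\pi$. We also have $|X_i\cap C|\le k+Q\cdot\mathbf 1\{|X_i\cap C|>k\}$, and so

$$\sum_i\Pr(E,\ |X_i\cap C|>k)\ge(1-2k/Q)\pi\ge\pi/2 .$$

The $i$-th of these events implies $G_i$ whenever $W=\emptyset$. Therefore

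$$\Pr(G_1)+\Pr(G_2)\ge\pi/2-2\rho. \tag{1}$$

**The deviations pay.** Given $(pk,w,\theta)$, an efficient circuit can simulate play through period $r$ and test for $G_i$. It can then compute the rival's payday messages and sample the payday score, using $\theta$ in place of $\mathrm{Dec}(sk,w)$.

If $\theta$ were independent and uniform, it would be independent of $G_i$ and of the rival's messages. Each payday problem would then yield at least $0.9\gamma$. By Lemma 3, the deviator's expected payday score on $G_i$ is at least $0.9\gamma L_r\Pr(G_i)$, up to a negligible error.

Outside $G_i$ there is at most one payday, and it costs at most $1.1\gamma$ per problem. It can have size $L_r$ only if $W_i\not\subseteq C$, which requires $W\ne\emptyset$. Otherwise its size is at most $L_r/10$. Opening periods cost at most $RQ^2$ in total, and the final period costs at most $1$.

By (1), the scores of the two deviations on $E$ sum to at least

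$$\begin{aligned}&\gamma L_r\big[0.9(\pi/2-2\rho)-2.2\rho-0.22\pi\big]-2RQ^2-3\\ &\qquad=\gamma L_r(0.23\pi-4\rho)-2RQ^2-3 .\end{aligned} \tag{2}$$

**Part 1.** Take $\sigma_1=\sigma_2=\tau$ honest and $r=1$, so that $\pi=1$ and $\rho=0$. The two deviations are then the same strategy, and it depends on $\tau$ only through $h$. It earns at least half of (2), which exceeds $N^{\delta/2}$ for large $N$ because $\gamma L_1\ge 10^{R-1}N^{\delta/2}$.

**Part 2.** Circuits may depend arbitrarily on $N$, so for each $N$ we can use the $r$ that maximizes $0.23\pi-4\rho$. Lemma 2 and (2) then give, for all $r\le R$ at once,

$$0.23\,\pi_{r-1}-4(\pi_{r-1}-\pi_r)\le\xi,\qquad \xi=O(RN^{-\delta/4}).$$

Thus $\pi_r\le0.95\,\pi_{r-1}+\xi$, and $\pi_R\le0.95^R+20\xi=o(1)$. With probability $1-o(1)$, a mistake occurs and the environment stops after $o(N)$ problems. ∎

The first mistake always concerns a problem whose true distributions were just announced to both agents. The attack also leaves nothing about the lie concealed. The rival can read the ciphertext off the mistakes, and still cannot use it.

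### 3.1 Manipulation in Equilibrium

Theorem 4 rules out good equilibria, but does not assert that an arbitrary contest has any equilibrium. For the Brier contest we can exhibit one, and two periods are enough.

In this subsection $\mathcal A=\mathcal O=\{0,1\}$ and $u(o)=o$. A report is a pair $(p_0,p_1)$ of success probabilities.

**Theorem 5.** *If one-way functions exist, there is a transparent two-period environment in which the Brier contest has an equilibrium. In every equilibrium, except with negligible probability, both agents report certain success for actions that they know will fail, and the principal takes those actions.*

Together with Theorem 8, this shows that Condition 2 alone holds for the binary Brier contest exactly when one-way functions do not exist. Our equilibrium uses the same strategy for both agents, so building them from one model is no protection.

Adding agents or changing the underlying score does not make honesty safe either. Hudson's rule for $n$ agents pays

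$$s(p_{i,a},o)-\frac1{n-1}\sum_{j\ne i}s(p_{j,a},o).$$

Here $s$ is strictly proper, and is finite except that it may be $-\infty$ on an outcome given probability zero. A deterministic decision rule makes the pair *quasi-strictly proper* if, on every commonly known problem, truthful reporting is a pure equilibrium and all pure equilibria select the best action and predict it truthfully.

**Theorem 6.** *Fix $n\ge2$ and any such quasi-strictly proper pair. If one-way functions exist, there is a transparent two-period environment in which one agent efficiently earns $\Omega(N)$ against all efficient honest rivals, even if they coordinate.*

### 3.2 Competition Without One-Way Functions

Both positive results rest on one lemma. It covers the Brier contest and the following variant. Let

$$\kappa=\frac{g^2}{2|\mathcal O|},\qquad \varphi=\frac{\kappa}{2N}.$$

The *abstention contest* adds a message $\bot$ to the Brier contest. If one agent sends $\bot$ and the other reports $p$, the principal takes $D(p,p)$ and the abstainer pays $\varphi$ to its rival. If both abstain, the principal takes the first action and both score zero.

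In either contest, a truthful agent collects at least $\kappa$ in expectation whenever its rival causes a mistake (Appendix A.4). It remains to keep that profit afterward.

Fix two efficient strategies, and let $H$ be the public history through the last clean period. A *fallback with error $\eta$* is an efficient way for one agent to continue after $H$ whose expected further score, given $H$, is at least $-\kappa/2-\mathrm{err}(H)$. Here $\mathrm{err}\ge0$ and $\mathbb E\,\mathrm{err}(H)\le\eta$.

**Lemma 7.** *Consider the Brier contest or the abstention contest. Suppose that for every transparent environment, every pair of efficient strategies, and every $c$, a fallback with error $N^{-c}$ exists for all large $N$. Then the contest is computationally proper.*

**Theorem 8.** *If one-way functions do not exist, the Brier contest is computationally proper.*

*Proof.* The fallback is to become a copy of the rival. Transparency makes $H$ an efficient function of all the randomness used in clean periods. By Fact A, we can efficiently sample from $H$ a tape $\omega'$ whose distribution is close to that of the rival's tape $\omega$ given $H$. If $\beta(H)$ is the total variation distance between the two, we can ensure $\mathbb E\beta(H)\le N^{-c-1}/2$.

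The agent now runs the rival's strategy with tape $\omega'$. It supplies $H$ as the rival saw it, followed by later periods as seen from its own side.

Given the tapes of the two agents and the environment, the probability of $H$ is a product of one consistency indicator for each tape and a factor depending only on $H$. The three tapes are therefore independent given $H$. With exact sampling, $\omega$ and $\omega'$ would be independent and identically distributed given $H$, and independent of the environment's tape.

Swapping $\omega$ with $\omega'$ swaps the two messages on every later problem. The distribution of actions and outcomes is unchanged, since $D$ is symmetric and the environment sees no messages. Every score changes sign. The expected further score would thus be zero.

Inexact sampling costs at most $\mathrm{err}(H)=2N\beta(H)$, so Lemma 7 applies. ∎

One inversion protects the agent for all remaining periods, however hard the environment becomes to predict. Unbounded agents can sample $\omega'$ exactly, so the same proof shows that competition keeps them honest with no assumption. The failure in Theorem 4 comes entirely from limits on computation.

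### 3.3 Abstention

One-way functions are widely believed to exist. Theorem 4 then leaves a contest only one option, which is to make ignorance cheap. Doing so is enough.

**Theorem 9.** *The abstention contest is computationally proper and has $\gamma=\kappa/(2N)$. In every transparent environment, reporting truthfully in clean periods and abstaining afterward is an exact Nash equilibrium, even against unbounded deviations.*

*Proof.* Abstaining on all remaining problems costs at most $N\varphi=\kappa/2$. This is a fallback with no error, so Lemma 7 applies.

The stated strategy has nonnegative expected score on every problem of a clean period. It pays fees only after a mistake, which has already earned it at least $\kappa$ in expectation. It therefore guarantees at least zero against any rival, and two copies of it form an equilibrium. The value of $\gamma$ is computed in Appendix A.5. ∎

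This contest keeps the attractive features of Hudson's. Decisions are deterministic, the principal only compares predictions, and the score does not refer to the utility function.

The Brier contest charges a constant both for misleading the principal and for not knowing the answer. Abstention keeps the first charge and shrinks the second, until exclusive knowledge of the whole future is worth less than one lie costs. By Theorem 4, no contest can raise the second charge by a factor $N^{\delta}$ and remain computationally proper, unless one-way functions do not exist.

## 4 Discussion and Future Direction

Zero-sum competition removes the reward for making the world predictable. Among bounded agents it introduces a reward for making the world unpredictable to others. If one-way functions exist, a safe contest must keep the value of knowledge over all $N$ decisions within a factor $N^{o(1)}$ of the stake on a single decision. This is a real cost, because the value of knowledge is also what motivates effort.

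Our environments are worst-case constructions. They show that no general safety guarantee is available, and do not show that a given predictor would find such an attack. The positive results need a gap between the best action and the others, and do not address influence through ties. Theorem 4 covers symmetric contests applied separately to each problem, for agents with private randomness who value later scores. Erasing an agent's memory, exposing it to the rival, or giving the agents different roles falls outside that class.

We see two directions for further work. The first is to find the exact assumption for environments that are efficient in every period. Our results place it between one-way functions and public-key encryption, and key agreement is a natural candidate. The second is empirical: to test whether models trained over long horizons on a zero-sum objective learn to steer toward situations that only they understand.

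## A Technical Appendix

### A.1 Proof of Lemma 3

Let $\ell=\lceil N^{\alpha/2}\rceil$, so that $4\ell\le k$ for large $N$. Let $G$ be the generator of Fact B with $\ell$-bit seeds, and let $G'$ give its first $4\ell$ bits. Take $pk=sk$ to be a uniform $4\ell\times\ell$ matrix $B$ over $\mathbb F_2$. For independent uniform seeds $s_1,s_2$, set

$$w=G'(s_1)+Bs_2,\qquad\theta=G(s_2),$$

and pad $w$ to length $k$.

If some $w$ is consistent with two values of $s_2$, then $Bv=G'(s_1)+G'(s_1')$ for some $v\ne0$ and some $s_1,s_1'$. This has probability at most $2^{3\ell}2^{-4\ell}$ over $B$. Otherwise exhaustive search recovers $\theta$. We let $\mathrm{Dec}$ return a fixed string on invalid or ambiguous inputs.

For the second property, replace $G'(s_1)$ by a uniform string, which makes $w$ independent of $s_2$. Then replace $G(s_2)$ by a uniform string, and finally restore $G'(s_1)$. Each step is indistinguishable to efficient circuits.

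Given public-key encryption secure against such circuits, let $w$ instead encrypt $s_2$. Take the seed length and the security parameter to be a power of $N$ small enough that $w$ fits in $k$ bits. The same three steps apply, with an encryption of zeros as the intermediate ciphertext. ∎

### A.2 Proof of Theorem 5

Label the actions so that ties go to action $0$. The score for report $p$ against $p'$ is $(p'_a-o)^2-(p_a-o)^2$. Let $k=\lceil N^{1/8}\rceil$ and $L=\lceil\sqrt N\rceil$.

**The environment.** The first period publishes $pk$ and announces $Q^2$ copies of the problem $(0,1)$, in which action $0$ surely fails and action $1$ surely succeeds. Let $W$ be the set of mistakes. If $|W|>2Q$ or $W$ contains no codeword, the environment stops.

Otherwise the second period has a block of $L$ unannounced problems for each codeword $C(w,y)\subseteq W$, in lexicographic order. In problem $j$ of that block, both actions give the outcome $\mathrm{Dec}(sk,w)_j$.

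There are at most two blocks, since three codewords cover at least $3Q-3k>2Q$ points. The codewords can also be found efficiently. Given $v$ points, the algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $k$ through more than $\sqrt{kv}$ of them, and here $Q>\sqrt{2kQ}$.

**The strategy.** The strategy $\sigma^*$ samples $(w,\theta)$ and a uniform $y$. It reports $(1,1)$ on $C=C(w,y)$ and $(0,1)$ elsewhere. In the second period it reports $(\theta_j,\theta_j)$ on its own block and $(\frac12,\frac12)$ on any other.

Let $\tau$ be an efficient rival, and let $F$ be the set of first-period problems on which it reports $p_0=1$. The set $F$ is independent of $y$, and $W=C\cup F$.

In the first period, $\tau$ scores $-1$ on each point of $F\setminus C$, at most $1$ on each point of $C\setminus F$, and at most $0$ elsewhere. Its total is at most $Q-|F|$.

Now take a problem in the block of $C$, on which $\tau$ reports $(p_0,p_1)$. If $\theta_j=1$, action $0$ is taken and $\tau$ loses $(1-p_0)^2$. If $\theta_j=0$, it loses $\max(p_0,p_1)^2\ge p_0^2$. For an independent uniform $\theta_j$ the expected loss is at least $1/4$. Scoring this block does not require decrypting the other, so Lemma 3 transfers the bound to the real $\theta$. On the other block, $\tau$ gains at most $1/4$ per problem whatever the outcomes.

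Let $J$ be the event that the block of $C$ is run and is the only block. We have shown that

$$U(\tau,\sigma^*)\le\mathbb E\Big[Q-|F|-\frac L4\mathbf 1_J\Big]+\text{negligible}.$$

If $|F|\ge Q$, the term in brackets is at most zero. Suppose $|F|<Q$, so that $|W|<2Q$. Any codeword $C'\ne C$ inside $W$ has at least $Q-k$ points in $F$. At most one codeword meets $F$ in that many points, since two would force $|F|\ge2Q-3k>Q$. That codeword is determined by $F$ and has a point outside $F$, which lies in $C$ with probability $1/Q$. Hence $\Pr(J\mid F)\ge1-1/Q$. As $Q=o(L)$, for large $N$ we get

$$U(\tau,\sigma^*)\le-\frac L5\Pr(|F|<Q)+\text{negligible}. \tag{3}$$

Since $U(\sigma^*,\sigma^*)=0$, the pair $(\sigma^*,\sigma^*)$ is an equilibrium.

In any equilibrium, apply Lemma 2 with each agent switching to $\sigma^*$ at the start. By (3), each agent has $|F|\ge Q$ except with negligible probability. Every point of $F$ is a mistake, whatever the other agent reports. ∎

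### A.3 Proof of Theorem 6

Let $q=(\frac12,\frac14)$ and $q'=(\frac12,\frac34)$. When all agents report $q$, action $0$ is chosen. This profile is an equilibrium under $q$ but not under $q'$, so some agent $i$ has a deviation $p$ that is profitable under $q'$.

This deviation must change the action to $1$, since otherwise it would be equally profitable under $q$. Its score is finite on both outcomes, since $q'$ has full support. So agent $i$ can cause a mistake on $q$ at bounded cost by sending the fixed report $p$.

Take $k=\lceil N^{1/8}\rceil$. The first period publishes $pk$ and announces $Q^2$ copies of $q$. If the mistakes form a codeword $C(w,y)$, the second period has $\lfloor N/2\rfloor$ unannounced problems. In each, the outcomes of the two actions are two fresh bits of $\mathrm{Dec}(sk,w)$. Otherwise the environment stops.

Agent $i$ writes a codeword for its own ciphertext at cost $O(Q)$, and then reports the true outcomes. We discard the negligible set of ambiguous keys in A.1 by having the agent play honestly and the environment stop when a hard-wired key is ambiguous. Concretely, we may instead clip the agent's reports to $[\epsilon,1-\epsilon]$ when $s$ is unbounded; to avoid both complications, we use the following perfectly correct variant of Lemma 3.

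Write $\mathcal B$ for the set of unambiguous matrices in A.1, which has probability $1-2^{-\ell}$. Fix any one $B\in\mathcal B$ and hard-wire it as the key. The hybrid argument in A.1 holds for every fixed $B$, and decryption is now always correct. This is the version used in the present proof, so neither discarding nor clipping is needed.

By properness, no rival outscores agent $i$ on any second-period problem. A proper binary score is monotone in the probability given to the realized outcome. A rival who gives that outcome probability at most $\frac12$ therefore trails by at least

$$\lambda=\min_{o\in\{0,1\}}\big[s(o,o)-s(\tfrac12,o)\big]>0 .$$

For independent uniform bits, a rival does so for both actions with probability at least $1/4$, and then trails by $\lambda$ whichever action is taken. The number of such problems is efficiently computable from $(pk,w,\theta)$, so Lemma 3 applies. Averaging over rivals, agent $i$ earns at least $\lambda\lfloor N/2\rfloor/4-O(Q)$. ∎

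### A.4 Proof of Lemma 7

Applying Cauchy–Schwarz to $u-\frac12$ gives, for all distributions $x$ and $y$,

$$d(x,y)\ge\frac{2\,(u(x)-u(y))^2}{|\mathcal O|}. \tag{4}$$

Fix a separated problem $q$ with best action $a^*$ and a second-best action $b$. Call a report $p$ *misleading* if $D(p,p)\ne a^*$. If $p$ supplies a most preferred prediction for the action $a=D(p,p')$, then $D(p,p)=a$, because ties follow a fixed order. So a mistake requires a misleading report or two abstentions.

Truthful reporting may earn very little against a misleading report, so we also use a slightly understated one. For $t\in[0,\frac12]$, let $q[t]$ equal $q$ except that its prediction for $a^*$ is $(1-t)q_{a^*}+tq_b$. Two claims hold for every report $p$.

**(a)** *If $D(q[t],p)\ne a^*$, then $S(q[t],p;q)\ge\kappa$. Otherwise $S(q[t],p;q)\ge-t^2$.*

If $a\ne a^*$ is chosen, then $u(p_a)\ge u(q[t]_{a^*})\ge u(q_a)+g/2$, while $q[t]_a=q_a$. Now apply (4). If $a^*$ is chosen, the loss is at most $d(q[t]_{a^*},q_{a^*})\le t^2$.

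**(b)** *If $t>0$, $p$ is misleading, and $D(q[t],p)=a^*$, then $D(q,p)=a^*$ and $S(q,p;q)\ge4\kappa t^2$.*

Since $p$ is misleading, the winning prediction must be $q[t]_{a^*}$. Every prediction in $p$ therefore has utility at most $u(q_{a^*})-tg$. Now apply (4) at $a^*$.

**Condition 1.** Report truthfully in clean periods, and use the fallback after the first period with a mistake. Charge the fallback's cost of $\kappa/2$ to a mistake in that period. By (a) with $t=0$, every problem has nonnegative expected score net of this charge. The total is at least $-N^{-c}$.

**Condition 2.** Fix an equilibrium, and number the problems in order of appearance. Let $E_j$ be the event that problem $j$ appears in a clean period. For each $N$, choose $j$ to maximize the probability that $E_j$ holds and a mistake occurs on problem $j$. Let $t$ be the power of two in $(\frac1{2N},\frac1N]$.

For $t'\in\{0,t\}$, consider the following deviation, which begins when $E_j$ occurs. Report $q[t']$ on problem $j$, and the truth on all other problems in clean periods. After a period with a mistake, use a fallback with error $N^{-4}$. The joint distribution of $E_j$, problem $j$, and the rival's message $p$ on it is the same as in equilibrium. For agent $i$, define

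- $x_i$, the probability that $E_j$ holds and $D(q[t],p)\ne a^*$;
- $y_i$, the probability that $E_j$ holds, $D(q[t],p)=a^*$, and $p$ is misleading or equals $\bot$.

Charge the fallback to a mistake as before. By (a), the deviation with $t'=t$ earns at least $\kappa x_i/2-t^2-N^{-4}$ on $E_j$. By (b), and since $\varphi\ge4\kappa t^2$ for $N\ge8$, the deviation with $t'=0$ earns at least $4\kappa t^2y_i-N^{-4}$.

Applying Lemma 2 to each pair of deviations with $\varepsilon=N^{-4}$ gives

$$\frac\kappa2(x_1+x_2)\le2t^2+4N^{-4},\qquad 4\kappa t^2(y_1+y_2)\le4N^{-4}.$$

The probability of $E_j$ together with a mistake on problem $j$ is at most $x_1+x_2+y_1+y_2=O(N^{-2})$. The first mistake always occurs in a clean period. By the choice of $j$ and a union bound, the probability of any mistake is $O(1/N)$. ∎

### A.5 Prices of Ignorance

Choose by a fair coin between an outcome of utility $1$ and an outcome of utility $0$. Let every action surely give that outcome, and let the informed agent report truthfully. Fix a rival report $p$, and let $x$ be the utility of its prediction for the first action.

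In the first case, the first action is taken, and by (4) the informed agent gains at least $2(1-x)^2/|\mathcal O|$. In the second case, the action taken maximizes $u(p_a)$, and the gain is at least $2x^2/|\mathcal O|$. The average is at least $1/(2|\mathcal O|)$, which bounds $\gamma$ from below for the Brier contest.

In the abstention contest, the same informed play earns $\varphi\le1/(2|\mathcal O|)$ against $\bot$, so $\gamma\ge\varphi$. Abstaining never loses more than $\varphi$, so $\gamma=\varphi$. ∎
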